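\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\Aone}{\mathscr{A}_1}
\newcommand{\Atwo}{\mathscr{A}_2}
\newcommand{\Aloc}{\mathscr{A}_2'}
\allowdisplaybreaks

\begin{document}

\title{Scaled Projected Gradient Descent on Ramanujan Graphs Can Need a Sample Size Quartic in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
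\maketitle

\begin{abstract}
We prove lower bounds for nonconvex completion of a $\mu$-incoherent $n\times n$ matrix of rank $r$ and condition number $\kappa$ from the edges of a Ramanujan graph. Xu, Li and Lin showed that projected gradient descent (PGD) succeeds with $\Oh(\mu^2r^3\kappa^2n)$ samples, and that scaled PGD converges at a $\kappa$-free rate with $\Oh(\mu^2r^2\kappa^2(\kappa^2\vee r)n)$ samples. We work with the isotropy assumption that their proofs use, which concerns the neighborhoods of the graph, and show that the term $\mu^2r^2\kappa^4n$ is necessary for scaled PGD with a fixed step size. For $r,\mu\ge2$ and large $\kappa$, we construct explicit Ramanujan graphs with this order of edges and open sets of matrices for which the spectral initialization is accurate but scaled PGD never converges. Their bound is therefore sharp when $\kappa^2\ge r$. Shortening the step to avoid this failure gives up the $\kappa$-free rate. We also show that their bound for PGD is sharp up to a factor $r$.
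\end{abstract}

\section{Introduction}

Gradient methods on a factorization $XY^\top$ are a standard way to complete a low-rank matrix. They slow down when the matrix is ill-conditioned. A popular remedy is to precondition the two gradients by $(Y^\top Y)^{-1}$ and $(X^\top X)^{-1}$ \cite{TMC}. This removes the condition number from the rate, but the guarantees for the preconditioned method ask for more samples. We show that on Ramanujan graphs the extra samples can really be needed.

\subsection{Deterministic Matrix Completion}

Let $M\in\mathbb{R}^{n\times n}$ have rank $r$, incoherence $\mu$ and condition number $\kappa$. Its entries are observed on the edge set $\Omega$ of a $d$-regular bipartite Ramanujan graph, so the sample size is $nd$. Under an additional isotropy assumption on the singular vectors, Xu, Li and Lin \cite{XLL} proved two results for spectrally initialized methods.
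\begin{itemize}
\item PGD converges linearly, at a rate that depends on $\kappa$, if $d\gtrsim\mu^2r^3\kappa^2$.
\item Scaled PGD with a constant step size converges at a rate independent of $\kappa$ if $d\gtrsim\mu^2r^2\kappa^2(\kappa^2\vee r)$.
\end{itemize}
The initialization is already accurate when $d\gtrsim\mu^2r^3\kappa^2$. The term $\mu^2r^2\kappa^4$ enters only through the local analysis, so one may suspect that a better proof would remove it.

\subsection{Our Contributions}

All results below impose isotropy on the neighborhoods of the graph, which is what the proofs in \cite{XLL} use. The assumption printed there ranges over all $d$-subsets. For $r\ge2$ it can hold only when more than $95\%$ of the entries are observed (Proposition \ref{prop:dense}). Our lower bounds take $r\ge2$, $\mu\ge2$, $d$ a power of two and $n=d^3$.

The main result is Theorem \ref{thm:main}. For absolute constants $C,c>0$ and a step size $\eta\le2/3$, scaled PGD fails to converge on an explicit Ramanujan graph whenever
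\[
C\mu^2r^2\kappa^2\ \le\ d\ \le\ c\,\eta^2\mu^2r^2\kappa^4 .
\]
The failure occurs on an open set of matrices. Hence, for fixed $\eta$ and large $\kappa\ge\sqrt r$, the worst-case sample size of scaled PGD is $\Theta(\mu^2r^2\kappa^4n)$. In the part of this range where $d\gtrsim\mu^2r^3\kappa^2$, PGD recovers the same matrices from the same entries.

We add three complements.
\begin{itemize}
\item Shorter steps do not restore the fast rate. For $\mu^2r^2\kappa^2\lesssim d\lesssim\mu^2r^2\kappa^4$, every constant step size in $(0,2/3]$ needs $\Omega(\mu r\kappa^2d^{-1/2}\log(1/\epsilon))$ iterations in the worst case to reduce the error by a factor $\epsilon$ (Corollary \ref{cor:rate}).
\item A convergence theorem identifies dense subgraphs as the cause. Without them, the exponent of $\kappa$ is at most $3$ (Theorem \ref{thm:upper}).
\item For $\mu^2r^2\lesssim d\lesssim\mu^2r^2\kappa^2$, both methods can fail with every step size (Theorem \ref{thm:pgd}).
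\end{itemize}
We do not decide whether the term $\mu^2r^3\kappa^2$ is needed by either method.

\subsection{Related Work}

Exact completion from random entries goes back to Cand\`es and Recht \cite{CR}. In that model, PGD was analyzed by Zheng and Lafferty \cite{ZL}, and scaled PGD by Tong, Ma and Chi \cite{TMC}, whose bound also contains $\kappa^4$. We use the error metric of \cite{TMC}, together with its ideas of optimal alignment and of a non-expansive scaled projection. The spectral-gap model and the isotropy assumption come from Bhojanapalli and Jain \cite{BJ}; see also Burnwal and Vidyasagar \cite{BV}.

The closest lower bound that we know is due to Cai, Lu and You \cite[Theorem 3.4]{CLY}. Under random sampling, they show that the spectral estimator needs order $\mu r\kappa^2$ samples per row to enter the neighborhood used in their local theory. That result concerns the starting point. Ours concerns the whole trajectory, and holds when the starting point is accurate. In Gaussian matrix sensing, a factor $\kappa^2$ suffices for scaled gradient descent, and it comes from the initialization alone \cite{LH}. Other nonconvex algorithms complete randomly sampled matrices with little or no dependence on $\kappa$ \cite{CLY,H}. Failures of factored methods are known for semi-random patterns \cite{CG} and for specially structured patterns \cite{YZLS}. In particular, \cite{CG} has an example in which the SVD selects a wrong subspace, as it does in Theorem \ref{thm:pgd}.

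Our graph is a modified Wenger graph \cite{W}; the spectrum of Wenger graphs was determined in \cite{CLL}. Glasner \cite{G} notes that a graph with spectral slack can be changed locally and remain Ramanujan. Small structures are planted in near-Ramanujan graphs in \cite{MM}.

\subsection{Notations and Organization}

For a matrix $Z$, we write $Z_i$ for its $i$-th row, viewed as a column vector. The Euclidean norm of a vector is $|\cdot|$. The operator and Frobenius norms are $\|Z\|$ and $\|Z\|_F$. We put $\|Z\|_{2,\infty}=\max_i|Z_i|$, $\|Z\|_\infty=\max_{i,j}|Z_{ij}|$ and $\|(A,B)\|_F^2=\|A\|_F^2+\|B\|_F^2$. The all-ones vector is $\one$, and $e_r$ is the last coordinate vector of $\mathbb{R}^r$. The symbol $\Oh(x)$ denotes a quantity whose norm is at most an absolute constant times $x$. Finally, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$.

Section \ref{sec:prelim} gives the assumptions, and Section \ref{sec:main} states the results. Section \ref{sec:proof} contains the proofs for scaled PGD. The appendices treat PGD and compare the two isotropy assumptions.

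\section{Preliminaries}\label{sec:prelim}

\subsection{Ramanujan Graphs}

Let $G\in\{0,1\}^{n\times n}$ be the indicator matrix of $\Omega$, and write $i\sim j$ if $G_{ij}=1$. Put
\[
p=d/n,\qquad \R(Z)=p^{-1}G\circ Z ,
\]
where $\circ$ is the entrywise product. A $d$-regular bipartite graph is \emph{Ramanujan} if $\sigma_2(G)=\|G-p\one\one^\top\|\le2\sqrt{d-1}$.

\begin{definition}
The graph is \emph{$\beta$-sparse} if, for all sets $I$ of rows and $J$ of columns, the number of edges between them satisfies $e(I,J)\le2p|I||J|+\beta(|I|+|J|)$.
\end{definition}

Every Ramanujan graph is $\sqrt d$-sparse, because $e(I,J)\le p|I||J|+2\sqrt{d|I||J|}$.

\subsection{Incoherence Conditions}

Let $M=U\Sigma V^\top$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. We call $M$ \emph{admissible} for $G$ if the following hold with $\delta=1/64$.
\begin{itemize}
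\item $\Aone$: $|U_i|^2\le\mu r/n$ and $|V_j|^2\le\mu r/n$ for all $i,j$.
\item $\Aloc$: for every row $i$ and every column $j$,
\[
\Big\|\frac1p\sum_{j'\sim i}V_{j'}V_{j'}^\top-I\Big\|\le\delta,\qquad
\Big\|\frac1p\sum_{i'\sim j}U_{i'}U_{i'}^\top-I\Big\|\le\delta .
\]
\end{itemize}
Assumption $\Atwo$ of \cite{XLL} asks for these inequalities on every set of $d$ indices. That excludes sparse sampling altogether.

\begin{proposition}\label{prop:dense}
If $r\ge2$ and $\Atwo$ holds with $\delta\le1/64$, then $p>0.95$.
\end{proposition}

The proofs in \cite{XLL} use $\Atwo$ only through one tangent-space estimate, their Lemma 2, and that estimate follows from $\Aloc$. Their two theorems therefore apply to admissible matrices. Appendix B proves the estimate and Proposition \ref{prop:dense}.

\section{Problem Setup and Main Results}\label{sec:main}

\subsection{The Two Algorithms}

Both methods begin with the top-$r$ SVD $U^0\Sigma^0(V^0)^\top$ of $\R(M)$. They apply their projection to the factors $U^0(\Sigma^0)^{1/2}$ and $V^0(\Sigma^0)^{1/2}$ to obtain $(X^0,Y^0)$. We write $L^t=X^t(Y^t)^\top$ for the $t$-th estimate.

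PGD \cite[Algorithm 1]{XLL} takes a gradient step on a weighted sum of $\|G\circ(XY^\top-M)\|_F^2$ and $\|X^\top X-Y^\top Y\|_F^2$. It then shortens the rows of $X$ and $Y$ that exceed a fixed length.

Scaled PGD \cite[Algorithm 2]{XLL} takes the step
\begin{equation}\label{eq:step}
\begin{aligned}
\bar X&=X-\eta\,\R(XY^\top-M)\,Y(Y^\top Y)^{-1},\\
\bar Y&=Y-\eta\,\R(XY^\top-M)^\top X(X^\top X)^{-1},
\end{aligned}
\end{equation}
using generalized inverses if necessary. With $b=1.1\,\sigma_1\sqrt{\mu r/n}$, it then projects:
\begin{equation}\label{eq:proj}
X_i^+=\Big(1\wedge\frac{b}{|\bar Y\bar X_i|}\Big)\bar X_i,\qquad
Y_j^+=\Big(1\wedge\frac{b}{|\bar X\bar Y_j|}\Big)\bar Y_j .
\end{equation}

\subsection{Projected Gradient Descent}

The first result shows that the sample size for PGD in \cite{XLL} can be lowered by at most a factor of order $r$.

\begin{theorem}\label{thm:pgd}
Let $r\ge2$ and $\mu\ge2$. Let $d$ be a power of two with $16\mu^2r^2\le d\le\mu^2r^2\kappa^2/100$, and let $n=d^3$. There are a $d$-regular Ramanujan graph and an admissible matrix $M$ of rank $r$ and condition number $\kappa$ such that PGD and scaled PGD, with any step sizes, satisfy $\|L^t-M\|_F\ge\sigma_r$ for all $t$.
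\end{theorem}

\subsection{Scaled Projected Gradient Descent}

Above this range the initialization is accurate in operator norm, and a different obstruction appears.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let $r\ge2$, $\mu\ge2$ and $\kappa\ge2$. Let $d$ be a power of two such that
\[
d\ge C_1\mu^2r^2\kappa^2\qquad\text{and}\qquad \eta_0:=\frac{C_2\sqrt d}{\mu r\kappa^2}\le\frac23 ,
\]
and let $n=d^3$. There are an explicit $d$-regular Ramanujan graph, an explicit admissible matrix $M$ of rank $r$ and condition number $\kappa$, and a block $S\times T\subset\Omega$ with $|S|=|T|>\sqrt d/4$, for which the following holds. For every sequence of step sizes in $[\eta_0,2/3]$ and every $t\ge1$, scaled PGD satisfies
\[
\min_{(i,j)\in S\times T}|L^t_{ij}-M_{ij}|\ge\kappa\|M\|_\infty,
\qquad
\|L^t-M\|_F\ge9\|L^0-M\|_F>0 .
\]
Every rank-$r$ matrix close enough to $M$ is admissible and satisfies the same conclusions, with its own condition number.
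\end{theorem}

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, suppose that $\eta_0\le1/14$. For every constant step size $\eta\in(0,2/3]$, there is an admissible matrix of rank $r$ and condition number $\kappa$ on the same graph such that
\[
\|L^t-M\|_F\ge(1-7\eta_0)^t\|L^0-M\|_F>0\qquad\text{for all }t\ge0 .
\]
\end{corollary}

At $d\asymp\mu^2r^2\kappa^2$, this means $\Omega(\kappa\log(1/\epsilon))$ iterations. The next theorem gives the matching upper bound for Theorem \ref{thm:main} and isolates the role of dense subgraphs. It does not require a regular graph.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_3$ with the following property. Suppose that $\|G-p\one\one^\top\|\le C_0\sqrt d$, that $G$ is $\beta$-sparse, and that $M$ is admissible. If $0<\eta\le2/3$ and
\[
d\ge C_3\Big(C_0^2\mu^2r^2\kappa^2\big(r+\sqrt r\,\kappa\big)+\frac{\beta\mu r\kappa^2}{\eta}\Big),
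\]
then scaled PGD satisfies $\|L^t-M\|_F\le\frac1{50}(1-\eta/2)^{t/2}\sigma_r$ for all $t$.
\end{theorem}

\begin{remark}
With $\beta=\sqrt d$ and fixed $\eta$, the condition becomes $d\gtrsim\mu^2r^2\kappa^2(\kappa^2\vee r)$, the bound of \cite{XLL}. With $\beta=\Oh(\log n)$, the largest power of $\kappa$ in it is $\kappa^3$. Theorem \ref{thm:main} is a statement about the worst Ramanujan graphs, and makes no claim about random sampling.
\end{remark}

\begin{remark}
The failure in Theorem \ref{thm:main} is localized. The proof shows that $\|L^t-M\|_F$ stays below $\sigma_r/50$. Yet on the observed block $S\times T$, every error is at least $\kappa$ times the largest entry of $M$. Since the failing set is open, a small generic perturbation of $M$ does not help.
\end{remark}

\section{Analysis of Scaled PGD}\label{sec:proof}

The algorithm commutes with scaling $M$, so we take $\sigma_r=1$ and $\sigma_1=\kappa$. Let $\lambda\ge\|G-p\one\one^\top\|$, and put
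\[
\nu=\mu r,\qquad \gamma=\frac{\lambda\nu\kappa}{d},\qquad F=\R(M)-M .
\]
Then $b=1.1\kappa\sqrt{\nu/n}$. For admissible $M$,
\begin{equation}\label{eq:scales}
|\Sigma U_i|,\ |\Sigma V_j|\le\frac{b}{1.1},\qquad
\frac\lambda p\sqrt{\frac\nu n}\;b=1.1\gamma,\qquad
\frac\lambda p\,b^2=1.21\gamma\kappa .
\end{equation}
Rows and columns play symmetric roles, so we usually give the argument for rows only.

\subsection{Proof Sketch}

The projection limits the rows of the estimate at the scale $\sigma_1$, while the preconditioner magnifies the weakest direction at the scale $\sigma_r$. A few columns can thus carry a component of size $b$ in the weakest direction. A row that observes $k$ such columns has preconditioned curvature about $kb^2/p\asymp k\nu\kappa^2/d$. The step overshoots when $\eta$ times this number is large.

A Ramanujan graph can contain a complete bipartite subgraph $S\times T$ with $k\asymp\sqrt d$ vertices on each side. If $\eta\nu\kappa^2\gg\sqrt d$, its rows and columns make each other overshoot. The projection brings them back to size $b$ with the opposite sign, and this repeats forever.

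We have to show that the rest of the matrix never disturbs this oscillation (Proposition \ref{prop:trap}), and that the spectral initialization starts it (Proposition \ref{prop:init}). For the latter, we give the neighborhoods of $S$ and $T$ a bias of one percent, which $\Aloc$ permits.

\subsection{Useful Lemmas}

In this subsection $M$ is any admissible matrix. The first lemma is standard; see \cite[Theorem 4.1]{BJ} and \cite[Lemma 12]{ChLL}.

\begin{lemma}\label{lem:had}
For matrices $Z,Z',W,W'$ with $n$ rows and compatible sizes,
\[
|\langle(\R-\Id)(ZW^\top),Z'W'^\top\rangle|\le\frac\lambda p\Big(\sum_i|Z_i|^2|Z_i'|^2\Big)^{1/2}\Big(\sum_j|W_j|^2|W_j'|^2\Big)^{1/2}.
\]
In particular, $\|F\|\le\gamma$ and $\|(\R-\Id)(UB^\top)Z\|_F\le\frac\lambda p\sqrt{\nu/n}\,\|Z\|_{2,\infty}\|B\|_F$.
\end{lemma}

\begin{proof}
The inner product equals $\sum_{i,j}(G_{ij}/p-1)\langle Z_i\otimes Z_i',W_j\otimes W_j'\rangle$, and $\|G/p-\one\one^\top\|\le\lambda/p$. The two consequences follow by duality and $\Aone$.
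\end{proof}

A \emph{representation} of a matrix $L$ is a pair $A,B\in\mathbb{R}^{n\times r}$ with
\[
L=P\Sigma^{-1}Q^\top,\qquad P=U\Sigma+A,\qquad Q=V\Sigma+B .
\]
We put $\hU=P\Sigma^{-1}=U+A\Sigma^{-1}$ and $\hV=Q\Sigma^{-1}=V+B\Sigma^{-1}$. Then
\begin{equation}\label{eq:error}
L=P\hV^\top,\qquad L-M=A\hV^\top+UB^\top .
\end{equation}
Let $\dist_*(L)$ be the least value of $\|(A,B)\|_F$; this is the metric of \cite{TMC,XLL}. The minimum is attained because the representations form a closed set, and we call a minimizer \emph{optimal}. If $\|(A,B)\|_F<1$, then $L$ has rank $r$.

We call $L$ \emph{feasible} if all its rows and columns have norm at most $b$. If $L$ is feasible and $\|(A,B)\|_F\le0.01$, then $|P_i|\le b/0.99$. Hence
\begin{equation}\label{eq:rows}
|P_i|,\ |\hU_i|,\ |A_i|,\ |Q_j|,\ |\hV_j|,\ |B_j|\ \le\ 2b .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $L$ have rank at most $r$, and put $E=L-M$.
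\begin{enumerate}
\item[(a)] If $\|E\|\le1/2$, then $L$ has a representation with $\|(A,B)\|_F\le2\|E\|_F$ that depends continuously on $(L,U,\Sigma,V)$.
\item[(b)] If $\gamma\le1/6$ and $L$ is the top-$r$ SVD of $\R(M)$, then $\|E\|\le2\gamma$ and $\|E\|_F\le3\|(FV,F^\top U)\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $N=U^\top LV=(I+U^\top EV\Sigma^{-1})\Sigma$ satisfies $\|N^{-1}\|\le\|\Sigma N^{-1}\|\le2$. Since $L$ has rank at most $r$, we have $L=LVN^{-1}U^\top L$. Take $A=EV$ and $B^\top=\Sigma N^{-1}U^\top E(I-VV^\top)$.

(b) We have $\|E-F\|=\sigma_{r+1}(M+F)\le\gamma$, so $\|E\|\le2\gamma$. By the formula for $L$ in (a),
\[
(I-UU^\top)E(I-VV^\top)=(I-UU^\top)EVN^{-1}U^\top E(I-VV^\top).
\]
This matrix has nuclear norm at most $2\|EV\|_F\|E(I-VV^\top)\|_F\le\|E\|_F^2$. The inequality $\|E-F\|_F\le\|F\|_F$ now gives
\[
\|E\|_F^2\le2\langle E,F\rangle\le2\|(FV,F^\top U)\|_F\|E\|_F+2\gamma\|E\|_F^2 . \qedhere
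\]
\end{proof}

For full-rank factors, \eqref{eq:step} and \eqref{eq:proj} commute with $(X,Y)\mapsto(XR,YR^{-\top})$ for invertible $R$. So we may compute the next estimate from any representation, taking $X=P\Sigma^{-1/2}$ and $Y=Q\Sigma^{-1/2}$. A bar marks quantities after \eqref{eq:step}, and a plus marks quantities after \eqref{eq:proj}.

\begin{lemma}\label{lem:proj}
If $\|(\bar A,\bar B)\|_F\le0.01$, then $L^+$ is feasible, $P_i^+$ is a positive multiple of $\bar P_i$, and
\[
|P_i^+|\ge|\bar P_i|\wedge\frac b{1.01},\qquad |A_i^+|\le|\bar A_i|\wedge2b .
\]
\end{lemma}

\begin{proof}
The projection multiplies row $i$ of $\bar L$ by $1\wedge b/|\bar L_i|$, and similarly for columns. So $L^+$ is feasible. We have $0.99|\bar P_i|\le|\bar L_i|\le1.01|\bar P_i|$. Hence $|P_i^+|\le b/0.99$, which gives $|A_i^+|\le2b$. If the row is shortened, then $|P_i^+|\ge b/1.01\ge|\Sigma U_i|$. In that case $P_i^+$ is the Euclidean projection of $\bar P_i$ onto a centered ball containing $\Sigma U_i$, so $|A_i^+|\le|\bar A_i|$.
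\end{proof}

By \eqref{eq:error}, the gradient step can be written row by row as
\begin{equation}\label{eq:rowstep}
\bar A_i=A_i-\eta K(H_iA_i+W_i),
\end{equation}
where
\[
K=(\hV^\top\hV)^{-1},\qquad H_i=\frac1p\sum_{j\sim i}\hV_j\hV_j^\top,\qquad W=\R(UB^\top)\hV .
\]
Put $h_i=p^{-1}\sum_{j\sim i}|B_j|^2$. Row $i$ is \emph{heavy} if $h_i>c_0$ and \emph{light} otherwise, where $c_0$ is the constant in the next lemma. Heavy columns are defined in the same way from $A$.

\begin{lemma}\label{lem:step}
There is an absolute constant $c_0\in(0,0.01]$ with the following property. Let $L$ be feasible, let $(A,B)$ be an optimal representation, and put $\rho=\dist_*(L)$. Suppose that $\gamma\le c_0$, $(1+\gamma\kappa)\rho\le c_0$ and $0<\eta\le2/3$. Then $\|(\bar A,\bar B)\|_F\le0.01$, every light row has $\|KH_i-I\|\le1/8$, and
\[
\|(A^+,B^+)\|_F^2\le(1-\eta/2)^2\rho^2+4b^2N_{\rm heavy},
\]
where $N_{\rm heavy}$ is the number of heavy rows and columns.
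\end{lemma}

\begin{proof}
Put $N_1=U^\top A$ and $N_2=B^\top V$. We have $K=I+\Oh(\rho)$ and
\[
W=UN_2+UB^\top B\Sigma^{-1}+(\R-\Id)(UB^\top)\hV .
\]
Lemma \ref{lem:had}, \eqref{eq:scales} and \eqref{eq:rows} give, for small $c_0$,
\begin{equation}\label{eq:W}
\|WK-UN_2\|_F=\Oh(\rho+\gamma)\|B\|_F\le\|B\|_F/8 .
\end{equation}
By $\Aloc$ and the Cauchy--Schwarz inequality, $\|H_i-I\|\le\delta+2\sqrt{(1+\delta)h_i}+h_i$. This proves the claim about light rows.

Apply $G/p-\one\one^\top$ to the vector $(|B_j|^2)_j$. This gives $h_i=\|B\|_F^2+\psi_i$ with $|\psi|\le(\lambda/p)\,2b\rho$. Since $\|H_i\|\le2(1+\delta)+2h_i\le3+2|\psi_i|$, we get
\[
\Big(\sum_i|H_iA_i|^2\Big)^{1/2}\le3\rho+4b|\psi|\le(3+10\gamma\kappa)\rho .
\]
With \eqref{eq:W}, this yields $\|(\bar A,\bar B)\|_F=\Oh((1+\gamma\kappa)\rho)\le0.01$.

For any $r\times r$ matrix $N$ and small $s$, the pair $P(I+s\Sigma^{-1}N)$, $Q(I+s\Sigma^{-1}N^\top)^{-1}$ also gives a representation of $L$. Differentiating at $s=0$ and using optimality, we find $\hU^\top A=B^\top\hV$. Hence $\|N_1-N_2\|_F\le\rho^2$. Define
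\[
\widetilde A=(1-\eta)A-\eta UN_2,\qquad \widetilde B=(1-\eta)B-\eta VN_1^\top .
\]
Since $\eta^2\le2\eta(1-\eta)$,
\begin{align*}
\|(\widetilde A,\widetilde B)\|_F^2
&=(1-\eta)^2\rho^2-4\eta(1-\eta)\langle N_1,N_2\rangle+\eta^2\|(N_1,N_2)\|_F^2\\
&\le(1-\eta)^2\rho^2+2\eta(1-\eta)\|N_1-N_2\|_F^2\le\big((1-\eta)\rho+\eta\rho^3\big)^2 .
\end{align*}
By \eqref{eq:rowstep} and \eqref{eq:W}, the restriction to light rows and columns satisfies
\begin{equation}\label{eq:light}
\|(\bar A-\widetilde A,\bar B-\widetilde B)_{\rm light}\|_F\le\eta\rho/4 .
\end{equation}
So $\|(\bar A,\bar B)_{\rm light}\|_F\le(1-\eta/2)\rho$. By Lemma \ref{lem:proj}, the projection does not increase this part, and each heavy row or column contributes at most $4b^2$ to the squared norm.
\end{proof}

\subsection{Construction of the Graph and the Ground Truth}\label{sec:construction}

Let $r,\mu\ge2$, and let $d\ge16\nu^2$ be a power of two. In particular $d\ge256$. Index both rows and columns by $\F_d^3$, so that $n=d^3$ and $p=d^{-2}$. The Wenger graph $G_0$ joins row $i=(i_1,i_2,i_3)$ to column $j=(j_1,j_2,j_3)$ if
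\[
i_2+j_2=i_1j_1,\qquad i_3+j_3=i_1^2j_1 .
\]
Each vertex has exactly one neighbor with any given first coordinate.

Let $k$ be the power of two in $(\sqrt d/4,\sqrt d/2]$, and let $\Gamma\subset\F_d$ be an additive subgroup of order $k$. Put $D=\lceil1.1d/\nu\rceil$. Then $k<D\le1.2d/\nu$ and $rD\le d$. Choose disjoint sets $I_1,\dots,I_r\subset\F_d$ of size $D$ with $0\in I_1$, and a set $I_0\subset I_1\setminus\{0\}$ of size $k$. Define the blocks $\Bl_l=I_l\times\F_d^2$ for $1\le l\le r$, and the sets
\begin{align*}
S&=\{0\}\times\{0\}\times\Gamma, & N_{\rm row}&=I_1\times\{1\}\times\Gamma &&\text{(rows)},\\
T&=\{0\}\times\{1\}\times\Gamma, & N_{\rm col}&=I_1\times\{0\}\times\Gamma &&\text{(columns)}.
\end{align*}
We write edges as (row, column). To obtain $G$ from $G_0$, add all edges of $S\times T$. Then, for each $a\in I_0$ and $s\in\Gamma$, delete the edges $((0,0,s),(a,0,s))$ and $((a,1,s),(0,1,s))$, and add the edge $((a,1,s),(a,0,s))$.

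\begin{lemma}\label{lem:graph}
The graph $G$ is $d$-regular and Ramanujan. It has the following properties, and their analogues with rows and columns exchanged.
\begin{enumerate}
\item[(a)] Every row has exactly $D$ neighbors in each $\Bl_l$.
\item[(b)] A row in $S$ has $D-k$ neighbors in $N_{\rm col}$. Any other row has at most two neighbors in $N_{\rm col}$ and at most one in $T$.
\item[(c)] Adding $s\in\Gamma$ to all third coordinates is an automorphism. The orbits have size $k$, and a row has at most two neighbors in each orbit other than $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The deleted edges belong to $G_0$ because the characteristic is two. The added edges do not, since they would require either $1=0$, or both $a^2=1$ and $a^3=0$. Each affected vertex exchanges neighbors in $\Bl_1$ for equally many neighbors in $\Bl_1$. This proves regularity and (a).

In $G_0$, a row with $i_1\ne0$ has exactly one neighbor with $j_2=0$. A row with $i_1=0$ has a neighbor in $N_{\rm col}$ only if it lies in $S$, and then it has $D$ of them, of which $k$ are deleted. Each orbit, including $T$, has a fixed first coordinate. Each row outside $S$ gains at most one neighbor, and that neighbor is not in $T$. These facts give (b) and the count in (c). Invariance under $\Gamma$ is immediate from the definitions.

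For the spectrum, let $\chi$ be a nontrivial additive character of $\F_d$. The Fourier transform in the last two coordinates splits $G_0$ into the $d\times d$ blocks
\[
\Phi_{u,v}=\big(\chi((ua+va^2)x)\big)_{a,x\in\F_d},\qquad(u,v)\in\F_d^2 .
\]
The block $\Phi_{0,0}$ corresponds to $p\one\one^\top$. For the other blocks, the $(a,a')$ entry of $\Phi_{u,v}\Phi_{u,v}^\top$ is $d$ if $ua+va^2=ua'+va'^2$, and is zero otherwise. Each row has at most two nonzero entries, so $\|G_0-p\one\one^\top\|\le\sqrt{2d}$.

The nonzero part of $G-G_0$ is a $2\times2$ block matrix whose blocks have norms $k,\sqrt k,\sqrt k,1$. Thus $\|G-G_0\|\le k+1$. For $d\ge256$,
\[
\|G-p\one\one^\top\|\le\sqrt{2d}+\sqrt d/2+1\le2\sqrt{d-1}. \qedhere
\]
\end{proof}

We now define the matrix. Let $w_l=\one_{\Bl_l}/\sqrt{Dd^2}$, and let $\phi=k/d^2=|N_{\rm col}|/|\Bl_1|$. For $0\le\tau\le1/100$, put
\[
v=\sqrt{1-\tau^2\phi(1-\phi)}\;w_r+\tau(\one_{N_{\rm col}}-\phi\one)\circ w_1,\qquad V=[w_1,\dots,w_{r-1},v].
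\]
Define $U$ in the same way from $N_{\rm row}$. Both have orthonormal columns. For $\kappa\ge2$, choose $\kappa=\sigma_1>\dots>\sigma_{r-1}>\kappa/2$ and $\sigma_r=1$, and set $M_\tau=U\Sigma V^\top$.

The squared row norms of $U$ and $V$ are at most $(1+\tau^2)/(Dd^2)<\nu/n$, so $\Aone$ holds strictly. Let $\theta_iD$ be the number of neighbors of row $i$ in $N_{\rm col}$, and put $H_i^*=p^{-1}\sum_{j\sim i}V_jV_j^\top$. By Lemma \ref{lem:graph}(a), all entries of $H_i^*-I$ vanish except
\begin{equation}\label{eq:Hstar}
(H_i^*)_{1r}=(H_i^*)_{r1}=\tau(\theta_i-\phi),\qquad (H_i^*)_{rr}-1=\tau^2(1-2\phi)(\theta_i-\phi).
\end{equation}
Hence $\|H_i^*-I\|\le1.01\tau|\theta_i-\phi|<1/64$. So $M_\tau$ is admissible, with strict inequalities.

\subsection{The Iterates Stay Trapped}\label{sec:trap}

Fix this graph and take $\lambda=2\sqrt d$, so that $\gamma=2\nu\kappa/\sqrt d$. Define
\[
\omega=kb^2/p,\qquad \alpha=\omega\sqrt p .
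\]
Substituting $p=d^{-2}$ and $\sqrt d/4<k\le\sqrt d/2$ gives
\begin{equation}\label{eq:params}
\gamma\kappa/7\le\omega\le\gamma\kappa,\qquad \alpha^2=\omega kb^2,\qquad \nu\alpha\omega\le\gamma^4,\qquad \nu b^2/p\le\gamma^2 .
\end{equation}

The Frobenius norm alone cannot show that the rows outside $S$ stay light, so we use a second measure. For a matrix $Z$ whose rows are indexed by the rows of $G$, let $[Z]$ be the least $\xi\ge0$ for which there are nonnegative vectors $f,g$ with
\[
|Z_i|\le f_i+g_i\ \ (i\notin S),\qquad
\max_j\frac\nu p\sum_{i\sim j}f_i^2\le\xi^2,\qquad \frac1p\sum_ig_i^2\le\xi^2 .
\]
For matrices indexed by the columns of $G$, exchange the two sides and use $T$. This is a seminorm, it is monotone in the row lengths, and
\begin{equation}\label{eq:semi}
[Z]\le\sqrt{\nu n}\,\max_{i\notin S}|Z_i|,\qquad [Z]\le\|Z\|_F/\sqrt p .
\end{equation}
In particular $[U]\le\nu$. Fix $\zeta=(1/64)\wedge(\sqrt{c_0}/6)$.

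\begin{definition}
A feasible matrix $L$ is \emph{trapped} if it has a representation such that
\begin{enumerate}
\item[(T1)] $\|(A,B)\|_F\le\alpha$;
\item[(T2)] $[A]\le\zeta$ and $[B]\le\zeta$;
\item[(T3)] $|P_{ir}|\ge b/200$ for $i\in S$, and $|Q_{jr}|\ge b/200$ for $j\in T$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:trap}
There are absolute constants $\gamma_0,\Lambda>0$ with the following property. Let $M$ be any admissible matrix with $\sigma_r=1$ and $\sigma_{r-1}\ge\kappa/2$. Suppose that $\gamma\le\gamma_0$ and $\Lambda/\omega\le\eta\le2/3$. If $L$ is trapped, then so is $L^+$. Moreover,
\[
\min_{(i,j)\in S\times T}|L^+_{ij}-M_{ij}|\ge\kappa\|M\|_\infty,\qquad \|L^+-M\|_F\ge0.9\sqrt k\,b .
\]
\end{proposition}

\begin{proof}
We take $\gamma_0$ small and $\Lambda\ge16$ large. The constants in $\Oh(\cdot)$ depend on neither. From \eqref{eq:params} and $\eta\omega\ge\Lambda$,
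\begin{equation}\label{eq:small}
\kappa\ge\omega\ge\Lambda,\qquad \nu\alpha\le\eta\gamma^4/\Lambda,\qquad(1+\gamma\kappa)\alpha\le8\gamma^4 .
\end{equation}

\emph{Step 1: passing to an optimal representation.} Let $(A,B)$ satisfy (T1)--(T3), and let $(A',B')$ be optimal. The matrices $P$ and $P'$ have the same column space, so $A'-A=\hU N$ with $\|N\|\le2\alpha/(1-\alpha)\le3\alpha$. Thus
\[
|A_i'-A_i|\le3\alpha|\hU_i|\le3\alpha\big(2b\wedge(|U_i|+|A_i|)\big).
\]
From now on $(A,B)$ denotes the optimal representation. It satisfies (T1), it satisfies (T3) with $b/400$ in place of $b/200$, and
\begin{equation}\label{eq:regauge}
[A],\ [B]\le\zeta+3\alpha(\nu+\zeta)\le\zeta+\eta\gamma^4\le2\zeta .
\end{equation}
By \eqref{eq:small}, Lemma \ref{lem:step} applies, and hence so does Lemma \ref{lem:proj}.

\emph{Step 2: (T1) is preserved.} Choose $f,g$ witnessing $[B]\le2\zeta$. By \eqref{eq:rows}, we may assume that $g_j\le2b$ for all $j$. For every row $i$,
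\begin{equation}\label{eq:nbhd}
\frac1p\sum_{j\sim i,\ j\notin T}|B_j|^2\le\frac{8\zeta^2}\nu+\frac2p\sum_{j\sim i}g_j^2\le16\zeta^2 .
\end{equation}
A row outside $S$ has at most one neighbor in $T$, which adds at most $4b^2/p\le4\gamma^2/\nu$ to $h_i$. So this row is light, and $N_{\rm heavy}\le2k$. Lemma \ref{lem:step} gives
\[
\|(A^+,B^+)\|_F^2\le(1-\eta/2)\alpha^2+8kb^2=(1-\eta/2+8/\omega)\alpha^2\le\alpha^2 .
\]

\emph{Step 3: (T2) is preserved.} Split $W$ as
\[
W=UB^\top V+(\R-\Id)(UB^\top)V+\R(UB^\top)B\Sigma^{-1}=:W^{(1)}+W^{(2)}+W^{(3)} .
\]
By \eqref{eq:semi} and Lemma \ref{lem:had},
\[
[W^{(1)}]\le\nu\alpha\le\gamma^4,\qquad [W^{(2)}]\le\frac\gamma\kappa\cdot\frac\alpha{\sqrt p}=\frac{\gamma\omega}\kappa\le\gamma^2 .
\]
The third term satisfies $|W^{(3)}_i|\le\sqrt{\nu/n}\,h_i$. Write $p^{-1}\sum_{j\sim i}g_j^2=|g|^2+\psi_i$. Then $|g|^2\le4\zeta^2p\le4\zeta^2/\nu$, and the spectral bound gives $|\psi|\le(\lambda/p)\,2b\cdot2\zeta\sqrt p$. The first inequality in \eqref{eq:nbhd} now shows that
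\[
h_i\le(16\zeta^2+4\gamma^2)/\nu+2|\psi_i|\qquad(i\notin S).
\]
Apply the two bounds in \eqref{eq:semi} to these two summands, and use \eqref{eq:scales}. This gives $[W^{(3)}]\le16\zeta^2+4\gamma^2+9\gamma\zeta$. Altogether, $[W]\le16\zeta^2+\Oh(\gamma)$.

Rows outside $S$ are light, so \eqref{eq:rowstep} and Lemmas \ref{lem:proj} and \ref{lem:step} give
\[
|A_i^+|\le|\bar A_i|\le(1-7\eta/8)|A_i|+2\eta|W_i|\qquad(i\notin S).
\]
Using \eqref{eq:regauge} and $32\zeta^2\le\zeta/2$, we obtain for small $\gamma_0$
\[
[A^+]\le(1-7\eta/8)\zeta+\eta\big(32\zeta^2+\Oh(\gamma)\big)\le\zeta .
\]

\emph{Step 4: (T3) is preserved.} Let $i\in S$ and $E=L-M$. The step reads
\[
\bar P_i=P_i-\eta K\,\frac1p\sum_{j\sim i}E_{ij}\hV_j,\qquad E_{ij}=\langle P_i,\hV_j\rangle-\langle\Sigma U_i,V_j\rangle .
\]
By $\Aloc$ and \eqref{eq:nbhd}, $\|p^{-1}\sum_{j\sim i,\,j\notin T}\hV_j\hV_j^\top\|\le3$. The Cauchy--Schwarz inequality then gives $\|p^{-1}\sum_{j\sim i,\,j\notin T}\hV_jV_j^\top\|\le2$. So the neighbors outside $T$ contribute $\Oh(b)$.

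For $j\in T$, the assumption $\sigma_{r-1}\ge\kappa/2$ gives $\hV_j=\Sigma^{-1}Q_j=Q_{jr}e_r+\Oh(b/\kappa)$. Also $\|M\|_\infty\le\kappa\nu/n=b^2/(1.21\kappa)$. Therefore
\begin{equation}\label{eq:entry}
E_{ij}=P_{ir}Q_{jr}+\Oh(b^2/\kappa).
\end{equation}
Put $\omega'=p^{-1}\sum_{j\in T}Q_{jr}^2$, which lies in $[\omega/400^2,4\omega]$. Since $K=I+\Oh(\alpha)$, and by \eqref{eq:small},
\begin{align*}
\bar P_i&=-\eta\omega'P_{ir}e_r+\Oh\big(b+\eta\omega b(\kappa^{-1}+\alpha)\big)\\
&=-\eta\omega'P_{ir}e_r+\Oh(\eta\omega b/\Lambda).
\end{align*}
The main term has length at least $400^{-3}\eta\omega b\ge400^{-3}\Lambda b$. For large $\Lambda$, it follows that $|\bar P_i|\ge b$ and $|\bar P_{ir}|\ge0.99|\bar P_i|$. Lemma \ref{lem:proj} gives $|P_{ir}^+|\ge0.95b$. In the same way, $|Q_{jr}^+|\ge0.95b$ for $j\in T$. Thus $L^+$ is trapped.

\emph{Step 5: the error.} Equation \eqref{eq:entry} also holds for $E^+=L^+-M$. So on $S\times T$,
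\[
|E^+_{ij}|\ge0.9b^2-\Oh(b^2/\kappa)\ge b^2/1.21\ge\kappa\|M\|_\infty .
\]
For $i\in S$, we have $(E^+V)_i=V^\top\hV^+P_i^+-\Sigma U_i$. Its last coordinate has absolute value at least $(0.95-2\alpha-\kappa^{-1})b\ge0.9b$. Summing the squares over $S$ finishes the proof.
\end{proof}

\subsection{Initialization Falls into the Trap}

\begin{proposition}\label{prop:init}
Let $M=M_\tau$ with $0<\tau\le1/100$, and let $\gamma$ be below a small absolute constant. Then the first projection changes nothing, and
\[
0<\|L^0-M\|_F<10\tau\sqrt k\,b .
\]
If $\tau=1/100$ and $\omega\ge1$, then $L^0$ is trapped. Feasibility and (T1)--(T3) hold with strict inequalities for the representation of Lemma \ref{lem:rep}(a).
\end{proposition}

\begin{proof}
Let $L$ be the top-$r$ SVD of $\R(M)$. It is unique, because $\sigma_r(\R(M))\ge1-\gamma$ and $\sigma_{r+1}(\R(M))\le\gamma$.

\emph{Total error.} We have $(FV)_i=(H_i^*-I)\Sigma U_i$, which vanishes outside $\Bl_1\cup\Bl_r$ by \eqref{eq:Hstar}. By Lemma \ref{lem:graph}(a), the $\theta_i$ have sum $kD$ and mean $\phi$ on each block. By Lemma \ref{lem:graph}(b), $\theta_i\le2/D$ outside $S$. Hence
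\[
\sum_{i\in\Bl_1\cup\Bl_r}(\theta_i-\phi)^2\le\sum_{i\in\Bl_1\cup\Bl_r}\theta_i^2\le k+\frac2D\cdot2kD=5k .
\]
So $\|(FV,F^\top U)\|_F\le1.01\tau\sqrt{10k}\,b$. Lemma \ref{lem:rep} gives $\|L-M\|_F<10\tau\sqrt k\,b$, and a representation with
\begin{equation}\label{eq:init}
\|(A,B)\|_F\le20\tau\sqrt k\,b\le\sqrt k\,b/5\le\gamma .
\end{equation}
The last inequality uses \eqref{eq:params} and $kp\le1$. If $\omega\ge1$, this proves (T1) strictly.

\emph{Symmetry.} The matrices $G$ and $M$ are invariant under $\Gamma$. By uniqueness, so is $L$. The rows of $V$ are constant on orbits, hence so are the rows of $LV$. Since $LV$ spans the column space of $L$, the rows of $P$ and $A$ are constant on orbits too. By Lemma \ref{lem:graph}(c), every column $j$ satisfies
\[
\frac\nu p\sum_{i\sim j,\ i\notin S}|A_i|^2\le\frac{2\nu}{pk}\|A\|_F^2\le\frac{\nu b^2}p\le\gamma^2 .
\]
Thus $[A]\le\gamma<\zeta$, which is (T2).

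\emph{Individual rows.} The columns of $\hV$ span the top right singular space of $\R(M)$, so $(\R(M)-L)\hV=0$. It follows that
\[
LV-\R(M)V=(\R(M)-L)B\Sigma^{-1}.
\]
The right side has Frobenius norm at most $\gamma\sqrt k\,b$, and the rows of the left side are constant on orbits. So every row has norm at most $\gamma b$. Since $(LV)_i=V^\top\hV P_i$ and $V^\top\hV=I+\Oh(\gamma)$,
\begin{equation}\label{eq:initrow}
P_i=H_i^*\Sigma U_i+\Oh(\gamma b)\qquad\text{for all }i .
\end{equation}
In particular, $|L_i|\le(1+\delta)b/1.1+\Oh(\gamma b)<b$. Hence $L^0=L$.

Now let $i\in S$. Then $\theta_i=1-k/D$ and $U_{ir}=-\tau\phi U_{i1}$. Also $k/D\le\gamma$, $\phi\le\gamma$, and $\kappa U_{i1}\ge\kappa\sqrt{\nu/(1.2n)}\ge0.82b$. By \eqref{eq:Hstar},
\[
(H_i^*\Sigma U_i)_r\ge(1-4\gamma)\tau\kappa U_{i1}\ge0.8\tau b .
\]
For $\tau=1/100$, this and \eqref{eq:initrow} prove (T3) strictly. For every $\tau>0$, it shows that $FV\ne0$, because $(\Sigma U_i)_r<0$. If $L$ were equal to $M$, we would have $FV=(\R(M)-L)V=0$. So $L\ne M$.
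\end{proof}

\subsection{Nonconvergence and Slow Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the graph of Section \ref{sec:construction} and $M=M_{1/100}$. We have $\gamma\le2/\sqrt{C_1}$. Choose $C_1\ge16$ so that $\gamma$ is strictly below the constants in Propositions \ref{prop:trap} and \ref{prop:init}. Choose $C_2=4\Lambda$. By \eqref{eq:params}, $\eta_0\omega\ge2C_2/7>\Lambda$.

Proposition \ref{prop:init} shows that $L^0$ is trapped and that $0<\|L^0-M\|_F<0.1\sqrt k\,b$. By induction, Proposition \ref{prop:trap} gives both error bounds for every $t\ge1$ and all step sizes in $[\eta_0,2/3]$.

The nonzero singular values of $M$ are distinct. So $U,\Sigma,V$ can be chosen continuously on a neighborhood of $M$ among rank-$r$ matrices, which we rescale to have $\sigma_r=1$. The top-$r$ SVD of $\R(M)$ is continuous there, and so are its representation from Lemma \ref{lem:rep}(a) and the parameters $b,\gamma,\omega,\alpha$. The hypotheses of Proposition \ref{prop:trap} and the conclusions of Proposition \ref{prop:init} hold with strict inequalities. They therefore persist near $M$.
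\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
For $\eta\ge\eta_0$, use Theorem \ref{thm:main}. For $\eta<\eta_0$, take $M=M_\tau$. By \eqref{eq:init}, we can choose $\tau>0$ so small that
\[
\dist_*(L^0)\le\sqrt{c_0p}\wedge\frac{c_0}{1+\gamma\kappa}\wedge\frac b{100}.
\]
Suppose that an iterate $L$ satisfies this bound, and put $\rho=\dist_*(L)$. No row or column is heavy. The proof of Lemma \ref{lem:step}, and in particular \eqref{eq:light}, gives
\[
\|(\bar A,\bar B)\|_F\le\rho,\qquad \|(\bar A-A,\bar B-B)\|_F\le\tfrac94\eta\rho .
\]
The rows and columns of $\bar L$ have norm at most $1.01(b/1.1+b/100)<b$. So $L^+=\bar L$, and $L^+$ satisfies the same bound. Finally,
\[
L^+-L=(\bar A-A)(V+\bar B\Sigma^{-1})^\top+\hU(\bar B-B)^\top .
\]
With Lemma \ref{lem:rep}(a), this gives $\|L^+-L\|_F\le3.5\eta\rho\le7\eta_0\|L-M\|_F$. The claim follows by induction, since $L^0\ne M$.
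\end{proof}

\subsection{Convergence without Dense Subgraphs}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\lambda=C_0\sqrt d$. For large $C_3$, the hypothesis makes $\sqrt r\gamma$, $\sqrt r\gamma^2\kappa$ and $\beta b^2/(\eta p)$ as small as we wish. Since $\|(FV,F^\top U)\|_F\le\sqrt{2r}\gamma$, Lemmas \ref{lem:rep} and \ref{lem:proj} show that $L^0$ is feasible and that $\dist_*(L^0)\le6\sqrt{2r}\gamma\le c_0/(1+\gamma\kappa)$.

Let $L$ be feasible with $\rho=\dist_*(L)\le c_0/(1+\gamma\kappa)$, and take an optimal representation. Let $I$ be the set of heavy rows, and put $J_s=\{j:|B_j|^2>4b^2s\}$. By \eqref{eq:rows} and $\beta$-sparsity,
\[
c_0|I|\le\sum_{i\in I}h_i=\frac{4b^2}p\int_0^1e(I,J_s)\,ds
\le\Big(2\rho^2+\frac{4\beta b^2}p\Big)|I|+\frac\beta p\|B\|_F^2 .
\]
The coefficient of $|I|$ on the right is at most $c_0/2$. Hence $|I|\le2\beta\|B\|_F^2/(c_0p)$. Adding the corresponding bound for columns gives
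\[
4b^2N_{\rm heavy}\le\frac{8\beta b^2}{c_0p}\rho^2\le\frac\eta4\rho^2 .
\]
Lemma \ref{lem:step} now yields $\dist_*(L^+)^2\le((1-\eta/2)^2+\eta/4)\rho^2\le(1-\eta/2)\rho^2$. The theorem follows by induction, because $c_0\le0.01$ and $\|L-M\|_F\le2\dist_*(L)$ by \eqref{eq:error}.
\end{proof}

\section*{Appendices}

\section*{A. Lower Bound for PGD}

\begin{proof}[Proof of Theorem \ref{thm:pgd}]
The hypothesis forces $\kappa\ge40$. Take the graph of Section \ref{sec:construction} and $M=M_\tau$ with $\tau=0$. Then $\R(M)$ is block diagonal. Its $l$-th block is $\sigma_lG_l/D$, where $G_l$ is the $D$-regular graph induced on $\Bl_l\times\Bl_l$. This block has norm $\sigma_l$.

Testing $G_1-d^{-2}\one\one^\top$ on the unit vectors $\one_S/\sqrt k$ and $\one_T/\sqrt k$ gives $\sigma_2(G_1)\ge k(1-d^{-2})\ge k/2$. So the second singular value of the first block is at least
\[
\frac{\kappa k}{2D}\ge\frac{\kappa\nu}{9.6\sqrt d}>1=\sigma_r .
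\]
The first $r-1$ blocks therefore supply $r$ singular values larger than the norm of the last block. Hence $X^0$ and $Y^0$ vanish on $\Bl_r$.

Suppose that $X$ and $Y$ vanish on $\Bl_r$, and let $i\in\Bl_r$. Then
\[
\sum_{j\sim i}(\langle X_i,Y_j\rangle-M_{ij})Y_j=0,
\]
because $X_i=0$, and $M_{ij}\ne0$ implies $Y_j=0$. Row $i$ of the balancing gradient is a multiple of $(X^\top X-Y^\top Y)X_i=0$. Preconditioning on the right and rescaling rows both preserve zero rows. The same reasoning applies to $Y$. So every $L^t$ vanishes on $\Bl_r\times\Bl_r$, where $M$ has Frobenius norm $\sigma_r$.
\end{proof}

\section*{B. The Two Isotropy Conditions}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
For an orthonormal pair $x,y$ in the first coordinate plane of $\mathbb{R}^r$, put $f_i=\langle U_i,x\rangle^2-\langle U_i,y\rangle^2$. Then $\sum_if_i=0$. The average of $\sum_i|f_i|$ over rotations of the pair is $\frac2\pi\sum_i(U_{i1}^2+U_{i2}^2)=4/\pi$. So for some pair, the positive $f_i$ sum to at least $2/\pi$.

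Let $s(m)$ be the sum of the $m$ largest $f_i$. This function is concave, vanishes at $0$ and $n$, and has maximum at least $2/\pi$. Thus $s(d)\ge\frac2\pi(p\wedge(1-p))$. Assumption $\Atwo$ gives $s(d)\le2\delta p$. Since $\pi\delta<1$, it follows that $1-p\le\pi\delta p$. Hence $p\ge(1+\pi/64)^{-1}>0.95$.
\end{proof}

Finally, we derive the tangent-space estimate from $\Aloc$. Let $\mathcal T$ be the space of matrices $Z=AV^\top+UB^\top$, and let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto it. We may take $U^\top A=0$, so that $\|Z\|_F=\|(A,B)\|_F$. Expand $\langle(\R-\Id)Z,Z\rangle$. Assumption $\Aloc$ bounds the two diagonal terms by $\delta\|A\|_F^2$ and $\delta\|B\|_F^2$. Lemma \ref{lem:had} bounds the cross terms by $2(\lambda\mu r/d)\|A\|_F\|B\|_F$. With $\lambda=C_0\sqrt d$, this gives
\[
\|\mathcal P_{\mathcal T}(\R-\Id)\mathcal P_{\mathcal T}\|\le\delta+\frac{C_0\mu r}{\sqrt d}\le\sqrt{2\Big(\delta^2+\frac{C_0^2\mu^2r^2}d\Big)},
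\]
which is the conclusion of \cite[Lemma 2]{XLL}.

\end{document}
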